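# ON THE HOLES OF THE SET OF MANY-TO-ONE STRONGLY STABLE FRACTIONAL MATCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider many-to-one markets with strict preferences in which some firms, holding at most $Q\ge 2$ positions in total, rank sets of workers arbitrarily and divide their time among these sets. All other firms are responsive. We prove that the set of strongly stable fractional matchings is homotopy equivalent to a complex of dimension at most $Q-2$, whatever the size of the market. This is exact for every $Q$: a single firm with $Q$ positions can make the set a sphere of dimension $Q-2$. A single firm with $2d+2$ positions can make it homeomorphic to any compact polyhedron of dimension $d$. If the firm must be substitutable but may have a larger quota, every compact polyhedron still occurs, together with two isolated points.

*MSC subject classification:* Primary: 91B68; secondary: 55P15.

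## 1. Introduction.

In a many-to-one matching market, a firm may hire several workers and a worker takes at most one job. In a fractional matching, agents divide their time among partners. Roth *et al.* [19] call such a matching *strongly stable* when no firm and worker would both like to shift time toward each other. Kesten and Ünver [14] study this property in school choice under the name of ex-ante stability, and Schlegel [21] shows that it leaves little room for randomization.

For strict and responsive preferences, Neme and Oviedo [16] describe the whole set of strongly stable fractional matchings. Each of its points is a lottery over stable matchings that all firms order in the same way. The set itself is the union of the convex hulls of the "connected sets" of stable matchings. These hulls are cubes, and they fit together without holes (Remark 2). We ask how much of this picture survives when a few firms are not responsive.

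A non-responsive firm cares about which workers it employs simultaneously, so it divides its time among *sets* of workers. For such a firm we use the fractional stability of Aharoni and Fleiner [1], which goes back to Scarf [20]. Aziz and Klaus [4] show that it coincides with strong stability in one-to-one markets. Nguyen and Vohra [17] use it for couples. Huang [12] uses it for firms with arbitrary preferences, within the framework of Che *et al.* [8].

We find that the answer depends on the total number $Q$ of positions at non-responsive firms. With strict preferences and $Q\geq 2$, the set has the homotopy type of a complex of dimension at most $Q-2$ (Theorem 1), and it can be a sphere of that dimension (Theorem 2). Thus two non-responsive positions can disconnect the set but leave every component contractible, and a hole of dimension $d\geq1$ costs exactly $d+2$ positions. A count of dimensions does not give this bound, since a firm with $Q$ positions can mix $Q+1$ sets freely (Corollary 2).

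Our examples also limit any extension of the characterization in [16]. In Theorem 2 the set is still a union of convex hulls of stable matchings, but the families that can be mixed form an arbitrary simplicial complex. Substitutability does not repair this. With one substitutable firm, the set can be any compact polyhedron plus two points, even though all its points are lotteries over ordered stable matchings (Theorem 3).

The closest earlier results on substitutable markets concern order rather than shape. En and Faenza [9] show that every finite lattice is a lattice of stable matchings under path-independent choice. Alkan and Gale [2], and Imamura and Kawase [13], obtain distributive lattices of fractional outcomes under stronger assumptions. Universality theorems in the spirit of Theorems 2 and 3 are known for Nash equilibria (see Balkenborg and Vermeulen [5]). We know of no earlier bound on the topology of the strongly stable set in terms of quotas.

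Section 2 presents the market and a first example. Section 3 replaces the strongly stable set by a complex of cutoffs and decomposes it along the deferred acceptance algorithm. Section 4 contains the main results. The lemmas are proved in the Appendix.

## 2. Preliminary Results.

There are finite sets of firms and workers, the latter denoted by $W$. Each worker $w$ has a strict ranking $\succ_w$ of her acceptable firms. Firms are of two kinds.

- An **ordinary** firm $g$ has a quota $q_g\geq 1$ and responsive preferences, given by a strict ranking $\succ_g$ of its acceptable workers.
- A **special** firm $f$ has a quota $q_f$ and an arbitrary strict ranking $\succ_f$ of sets of workers, in which every set preferred to $\emptyset$ has at most $q_f$ members.

Let $\mathcal S_f$ be the family of sets $S\succeq_f\emptyset$ whose members all accept $f$. We write $P$ for the preference profile. Throughout, $Q$ is an integer such that the quotas of the special firms add up to at most $Q$. A special firm is **substitutable** if a worker who belongs to its best subset of a pool also belongs to its best subset of any smaller pool containing her.

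### 2.1. Strong Stability.

A **fractional matching** gives a number $x_{g,w}\ge0$ to each mutually acceptable pair with $g$ ordinary, and a probability distribution $t_f$ on $\mathcal S_f$ to each special firm. We put $x_{f,w}=\sum_{S\ni w}t_{f,S}$, and require $\sum_w x_{g,w}\le q_g$ and $\sum_i x_{i,w}\le 1$. We denote the whole object by $x$.

**Definition 1.** A fractional matching is **strongly stable** if
$$\Big[q_g-\sum_{j\succeq_g w}x_{g,j}\Big]\cdot\Big[1-\sum_{i\succeq_w g}x_{i,w}\Big]=0\tag{1}$$
for each mutually acceptable pair with $g$ ordinary, and
$$\Big[1-\sum_{S'\succeq_f S}t_{f,S'}\Big]\cdot\prod_{w\in S}\Big[1-\sum_{i\succ_w f}x_{i,w}-\sum_{S'\succeq_f S,\ S'\ni w}t_{f,S'}\Big]=0\tag{2}$$
for each special $f$ and $S\in\mathcal S_f$. The set of these fractional matchings is $SSF(P)$.

We call the first factor the *firm bracket* and the others the *worker brackets*. All brackets are nonnegative.

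Condition (1) is the condition of [16]. Condition (2) says that $f$ and the workers in $S$ cannot all free some time from worse uses. It reduces to (1) when $q_f=1$. Responsive firms with larger quotas are treated as ordinary. The integer points of $SSF(P)$ are the stable matchings.

Equivalently, let worker $w$ offer each firm the time she does not spend at firms she prefers. Then (1) and (2) say that each firm goes down its list and takes as much as it can of every entry. For special firms this is the choice function of Huang [12].

**Remark 1.** If all members of some nonempty $S\in\mathcal S_f$ rank $f$ first, then (2) forces $t_{f,\emptyset}=0$, because every bracket of $S$ is at least $t_{f,\emptyset}$.

A **line** of length $M$ for a special firm $f$ consists of workers $w_1,\dots,w_M$ and ordinary firms $g_1,\dots,g_{M-1}$ of quota one. Their complete lists, with $g_0$ and $g_M$ omitted, are
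$$\succ_{g_j}:\ w_j,\ w_{j+1}\qquad\qquad \succ_{w_j}:\ g_{j-1},\ f,\ g_j .$$

**Lemma 1.** *Let $x$ be a fractional matching, and put $y_j=x_{f,w_j}$ along a line.*

1. *If (1) holds on the line, then $\sum_j y_j\le1$.*
2. *If $\sum_jy_j=1$, then (1) holds on the line if and only if $x_{g_j,w_{j+1}}=\sum_{l\le j}y_l$ and $x_{g_j,w_j}=\sum_{l>j}y_l$ for all $j$.*

**Example 1.** Take two lines, with workers $u_1,u_2,u_3$ and $v_1,v_2,v_3$, and let
$$\succ_f:\ \{u_3,v_1\},\ \{u_1,v_3\},\ \{u_1,u_2,v_2\},\ \{u_1,v_1\},\ \emptyset .$$
By Remark 1, $f$ is never idle. Every listed nonempty set meets the first line and the triple meets it twice, so the triple is unused by Lemma 1. Let $a,b,c$ be the weights of the three pairs, in the order listed. By Lemma 1 they determine $x$ affinely, and (2) holds for the pairs. For the triple, (2) reads $c\,(1-b)\,a\,b=0$. Hence $SSF(P)$ is the boundary of a triangle: any two of the three stable matchings can be mixed, but not all three.

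### 2.2. Topological Tools.

The complexes and polyhedra to be realized are finite and nonempty, and $\mathbf 1_J$ is the indicator vector of a set $J$. Besides standard facts on gluing, we use the following.

- **(T1)** A piecewise linear surjection between compact polyhedra with contractible fibres is a homotopy equivalence (Smale [22], with Whitehead's theorem).
- **(T2)** A finite union of convex polytopes is homotopy equivalent to their nerve (see Björner [7]).
- **(T3)** Let $Y$ be a nonempty finite subcomplex of the unit cubical grid. The *descending link* of a vertex $p$ is the simplicial complex $\{J: p-\frac12\mathbf 1_J\in Y\}$. If all vertices but one have contractible descending links, then $Y$ is contractible (Bestvina and Brady [6], with the sum of coordinates as height).

## 3. The Complex of Cutoffs.

We describe $SSF(P)$ by cutoffs, as Scarf [20] and Azevedo and Leshno [3] do in their settings. Our cutoffs belong to the workers.

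Give each worker a private ordinary firm of quota one, which accepts only her and comes last in her list. Condition (1) for this pair says that she is fully employed. So the private firm just records her idle time, and $SSF(P)$ is unchanged.

A **contract** is a mutually acceptable pair $(g,w)$ with $g$ ordinary, or a pair $(f,S)$ with $S\in\mathcal S_f$. It is **used** if its variable is positive. It is **settled** if its firm bracket vanishes, that is, if the firm is full and uses nothing worse.

Worker $w$ orders her contracts by $\succ_w$, and those with the same special firm $f$ by $\succ_f$. Number them $0,1,\dots,\ell_w$ from best to worst, and let $\theta_w(e)$ be the number of contract $e$. A **cutoff vector** is a point $p\in\prod_w[0,\ell_w]$. A contract $e$ is **open** at $p$ if $p_w\ge\theta_w(e)$ for all its workers. It is **pressing** at $p$ if all these inequalities are strict.

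**Definition 2.** Let $\Sigma(p)$ be the polytope of fractional matchings in which every worker is fully employed, every used contract is open at $p$, and every contract pressing at $p$ is settled. The **complex of cutoffs** is $\mathcal C=\{p:\Sigma(p)\ne\emptyset\}$.

**Lemma 2.** *The set $\mathcal C$ is a subcomplex of the unit cubical grid, and it is homotopy equivalent to $SSF(P)$.*

### 3.1. Deferred Acceptance States.

We now run the algorithm of Gale and Shapley [11], with the special firms rejecting everybody. For an integer cutoff vector $s$, the **applicants** of an ordinary firm $g$ are the workers whose contract with $g$ is open at $s$. Let $\mu_s(g)$ be its $q_g$ best applicants, or all of them if there are fewer.

**Definition 3.** An integer cutoff vector $s$ is a **state** if $s_w=\theta_w(g,w)$ whenever $w\in\mu_s(g)$. In that case $\mu_s$ is a matching. The workers it leaves unmatched are **free**, and they form the set $U(s)$.

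The zero vector is a state. If $w$ is free at a state $s$, then $s_w<\ell_w$ and $s+\mathbf 1_{\{w\}}$ is again a state. A state is **reachable** if it is obtained from zero by such steps. For a state $s$, define
$$R_s=\{p:\ p\ge s,\ \text{ and } p_w<s_w+1\text{ for all }w\in U(s)\}.$$
The next lemma is the usual order independence of deferred acceptance (McVitie and Wilson [15]).

**Lemma 3.** *Every cutoff vector $p$ lies in $R_s$ for exactly one reachable state $s$, which is the largest reachable state with $s\le p$.*

For $p\in R_s$, let $\bar p$ agree with $p$ on $U(s)$ and with $s$ elsewhere. The following lemma shows that only the cutoffs of the free workers matter.

**Lemma 4.** *Let $s$ be a state and $p\in\mathcal C\cap R_s$. Then $\bar p\in\mathcal C$, and $\{p'\in\mathcal C\cap R_s:\bar p'=\bar p\}$ is contractible.*

For a state $s\in\mathcal C$, define the simplicial complex
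$$L_s=\{J\subseteq U(s):\ s+\tfrac12\mathbf 1_J\in\mathcal C\}.$$

**Lemma 5.** *Let $s\in\mathcal C$ be a state and $U=U(s)$.*

1. *$|U|\le Q$.*
2. *If $|U|=Q$ and $U\setminus\{u\}\in L_s$ for every $u\in U$, then $U\in L_s$.*

## 4. A Sharp Bound for the Set of Strongly Stable Fractional Matchings.

We first prove the bound and then construct markets that attain it.

**Theorem 1.** *Suppose that preferences are strict and that the special firms have at most $Q$ positions in total, where $Q\ge2$. Then $SSF(P)$ is homotopy equivalent to a finite CW complex of dimension at most $Q-2$.*

*Proof.* By Lemma 2 it suffices to consider $\mathcal C$. List the reachable states as $s^1,s^2,\dots$ by nonincreasing sum of coordinates. By Lemma 3,
$$\mathcal C_k:=\mathcal C\cap\bigcup_{j\le k}R_{s^j}=\mathcal C\cap\bigcup_{j\le k}\{p:p\ge s^j\}.$$
So the sets $\mathcal C_k$ are subcomplexes, increasing from $\emptyset$ to $\mathcal C$.

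Fix $s=s^k$ with $\mathcal C\cap R_s\ne\emptyset$, and let $U=U(s)$. For $p\in\mathcal C\cap R_s$, the point $\bar p$ is in $\mathcal C$ by Lemma 4, and $s$ is a vertex of its cell. Hence $s\in\mathcal C$. Put $\delta(p)=\max_{w\in U}(p_w-s_w)$, with $\delta=0$ if $U=\emptyset$. Then $\mathcal C_k=Y\cup A$, where
$$A=\{p\in\mathcal C\cap R_s:\delta(p)\le\tfrac12\},\qquad Y=\mathcal C_{k-1}\cup\{p\in\mathcal C\cap R_s:\delta(p)\ge\tfrac12\}.$$

For $p\in Y\setminus\mathcal C_{k-1}$, stretch the vector $(p_w-s_w)_{w\in U}$ radially until $\delta=1$. The point stays in its closed cell. It ends in $\mathcal C_{k-1}$, because it ends above a reachable state $s+\mathbf 1_{\{w\}}$. So $Y$ deformation retracts onto $\mathcal C_{k-1}$.

The map $p\mapsto\bar p$ sends $A$ onto
$$\{s+z:\ z\in[0,\tfrac12]^U,\ \operatorname{supp}z\in L_s\},$$
which is star-shaped. It sends $A\cap Y$ onto the part with $\max_w z_w=\frac12$, which is homeomorphic to $L_s$. By Lemma 4 and (T1), $A$ is contractible and $A\cap Y$ is homotopy equivalent to $L_s$. Hence, up to homotopy, $\mathcal C_k$ is obtained from $\mathcal C_{k-1}$ by attaching a cone over $L_s$. If $L_s$ has no vertices, this adds an isolated point.

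By Lemma 5, there are two cases.

**Case 1: $L_s$ is a full simplex on $Q$ vertices.** Then $L_s$ is contractible, and the homotopy type does not change.

**Case 2: $L_s$ is a proper subcomplex of the boundary of a simplex on $Q$ vertices.** If $Q=2$, then $L_s$ has at most one vertex, so we add a point or change nothing. If $Q\ge3$, fix a facet of the boundary that is missing from $L_s$. Each facet that is present meets the missing one in a free face of $L_s$. Collapsing through these faces leaves a complex of dimension at most $Q-3$. The cone over it adds cells of dimension at most $Q-2$.

The theorem follows by induction on $k$. $\square$

**Remark 2.** Without special firms, Lemma 5 applies with $Q=0$, so only a state with no free workers contributes. By Lemma 3 there is just one such reachable state. Thus the union of cubes described in [16] is contractible.

For the examples we encode a complex by linear orders, as in Scarf's primitive sets [20] and in the work of Ossona de Mendez [18]. The added device is a set of workers that can block but can never be hired, like the triple in Example 1.

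**Theorem 2.** *Let $q\ge2$. Let $K$ be a simplicial complex with at most $q$ vertices, or the barycentric subdivision of a complex of dimension $d$ with $2d+2\le q$. There is a market with strict preferences, one special firm of quota $q$, and ordinary firms of quota one, with the following properties. Its stable matchings $\mu_v$ are indexed by the vertices of $K$ and are affinely independent, and*
$$SSF(P)=\bigcup_{\sigma\in K}\operatorname{Conv}\{\mu_v:v\in\sigma\}.$$

*Proof.* **The orders.** We first choose $q$ linear orders on the vertices such that

> $(*)$ for every face $\sigma$ and vertex $v$, some order has no vertex of $\sigma$ strictly below $v$.

If there are at most $q$ vertices, put each one last in some order. In a barycentric subdivision, the vertices fall into $d+1$ classes, and a face has at most one vertex in each class. For each class, take two orders that put this class at the bottom and rank it in opposite ways. Any remaining orders are arbitrary.

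Let $v_0$ be the last vertex of order $q$, and move it to the top of all the other orders. This preserves $(*)$.

For each minimal non-face $\tau$, insert a new symbol $b_\tau$ in every order, immediately above the lowest vertex of $\tau$. Symbols inserted at the same place are ordered arbitrarily. Call the vertices and symbols *items*. Since $|\tau|\ge2$, the vertex $v_0$ remains first in the orders $i<q$.

**The market.** For each $i<q$, take a line with one worker $w^i(a)$ for each item $a$, listed from the top of order $i$ to its bottom. Define
$$S_v=\{w^i(v):i<q\},\qquad S_{b_\tau}=\{w^i(b_\tau):i<q\}\cup\{w^1(v_0)\}.$$
These are the acceptable sets of $f$, and $f$ ranks them by order $q$. Each has at most $q$ members.

**The strongly stable set.** Let $x\in SSF(P)$. The members of $S_{v_0}$ rank $f$ first, so $t_{f,\emptyset}=0$. Every $S_v$ meets line 1 once, and every $S_{b_\tau}$ meets it twice. By Lemma 1, no $S_{b_\tau}$ is used. Thus $t_f$ is a distribution on the vertices. Again by Lemma 1, every such distribution extends uniquely, and affinely, to a fractional matching satisfying (1).

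It remains to check (2). Let $\sigma$ be the support of the distribution. The firm bracket of $S_a$ is the weight strictly below $a$ in order $q$, and it vanishes for $a=v_0$. For $a\ne v_0$, Lemma 1 shows that the bracket of $w^i(a)$ is the weight strictly below $a$ in order $i$. The bracket of the extra worker $w^1(v_0)$ in $S_{b_\tau}$ is one. So (2) holds for $S_a$ exactly when some order has no vertex of $\sigma$ strictly below $a$.

If $\sigma$ is not a face, it contains a minimal non-face $\tau$, and (2) fails for $b_\tau$. If $\sigma$ is a face, (2) holds for the vertices by $(*)$. For a symbol $b_\tau$, choose $v\in\tau\setminus\sigma$. By $(*)$, some order has $v$ below all of $\sigma$, and in that order $b_\tau$ is below all of $\sigma$ too. So (2) holds exactly when $\sigma\in K$. $\square$

The boundary of a simplex with $Q$ vertices is a sphere of dimension $Q-2$. Together, the two theorems give the exact threshold.

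**Corollary 1.** *Let $d\ge1$. A market with strict preferences, at most $Q$ special positions, and $H_d(SSF(P))\ne0$ exists if and only if $Q\ge d+2$.*

We also obtain a counterpart of the almost deterministic property of [16, 19, 21].

**Corollary 2.** *With strict preferences, every $x\in SSF(P)$ satisfies $\sum_f(|\operatorname{supp}t_f|-1)\le Q$, where $f$ ranges over the special firms. A single firm with $Q$ positions can attain equality.*

*Proof.* Let $s_w$ be the number of the worst contract used by $w$. Then $x\in\Sigma(s)$, as shown in the proof of Lemma 2. Suppose that $w\in\mu_s(g)$ and $s_w>\theta_w(g,w)$. Then $g$ is full and employs only applicants at least as good as $w$, of whom there are at most $q_g$. This forces $x_{g,w}=1$, a contradiction. So $s$ is a state.

By (2), each used set other than the worst one of its firm is the worst used contract of some worker. These workers are distinct and free, so Lemma 5 gives the bound. For equality, apply the construction of Theorem 2 to a full simplex with $Q+1$ vertices, using $Q+1$ orders. There are no symbols, so every acceptable set has $Q$ members. $\square$

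The firm in Theorem 2 treats workers as complements. The next theorem shows that holes do not depend on this. Its proof reverses the familiar description of stable matchings as fixed points of a monotone map (see Fleiner [10]).

**Theorem 3.** *Let $K$ be a simplicial complex with $n$ vertices. There is a market with strict preferences, ordinary quotas at most two, and one special firm, substitutable and of quota $n+5$, such that:*

1. *$SSF(P)$ is homeomorphic to the disjoint union of $K$ and two points;*
2. *every point of $SSF(P)$ is a convex combination of stable matchings that form a chain in the common preferences of the firms.*

*Proof.* Let $V=\{1,\dots,n\}$ be the vertex set, and let $I=V\cup\{\alpha,\omega\}$. We count $\emptyset$ as a face. Call a set $A\subseteq I$

- *high* if $\omega\in A$, or if $\alpha\in A$ and $A\cap V$ is not a face;
- *middle* if $A=\sigma\cup\{\alpha\}$ for a nonempty face $\sigma$;
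- *low* otherwise.

Put $\Phi(A)=I$ if $A$ is high, and $\Phi(A)=A$ if $A$ is middle. If $A$ is low, let $\Phi(A)$ be $A\cap V$ with its least element, if any, removed. Supersets of high sets are high and subsets of low sets are low. It follows that $\Phi$ is monotone under inclusion.

**The market.** For each $i\in I$ there are an ordinary firm $g_i$ and a *senior* worker $r_i$ with list $g_i,f$. There are also *junior* workers of index $i$, with list $f,g_i$: one if $i\in V$, and two if $i\in\{\alpha,\omega\}$. Firm $g_i$ ranks its juniors above $r_i$. Its quota is one, except that $g_\alpha$ has quota two.

For a set $S$ of workers, let $A(S)=\{i:r_i\in S\}$. Firm $f$ accepts a nonempty $S$ if it contains no junior with index in $\Phi(A(S))$. It ranks these sets by the number of seniors, then by the number of juniors, preferring more, and breaks the remaining ties arbitrarily.

From a pool $T$, the firm therefore chooses all seniors, and the juniors whose index is outside $\Phi(A(T))$. Since $\Phi$ is monotone, $f$ is substitutable. An acceptable set $S$ has at most $n+2$, $n+3$ or $n+5$ members when $A(S)$ is high, middle or low, respectively.

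**The equations.** Let $\rho_i=1-x_{g_i,r_i}$ be the time that $r_i$ offers to $f$. Juniors offer $f$ all their time. Going down its list, $f$ employs at each instant $\lambda\in[0,1)$ its best set of workers whose time is not exhausted. This set consists of the seniors indexed by $A_\lambda=\{i:\rho_i>\lambda\}$ and the juniors indexed outside $\Phi(A_\lambda)$.

So each junior of index $i$ offers $g_i$ the time $\varphi_i$, the length of $\{\lambda:i\in\Phi(A_\lambda)\}$. Firm $g_i$ takes its juniors first and then as much of $r_i$ as it can. Hence $x\mapsto\rho$ is a homeomorphism from $SSF(P)$ onto the set of $\rho\in[0,1]^I$ with
$$\rho_i=\varphi_i\ \ (i\in V),\qquad \rho_\alpha=\max(0,2\varphi_\alpha-1),\qquad \rho_\omega=\min(1,2\varphi_\omega).\tag{3}$$

Let $h$ and $l$ be the lengths of time for which $A_\lambda$ is high and low. Then $\varphi_\omega=h$ and $\varphi_\alpha=1-l$. Sets containing $\omega$ are high, so $h\ge\rho_\omega=\min(1,2h)$, and $h\in\{0,1\}$. If $h=0$, every $A_\lambda$ that omits $\alpha$ is low. Then $l\ge1-\rho_\alpha=\min(1,2l)$, and $l\in\{0,1\}$. This leaves three cases.

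**Case 1: $h=1$.** Then $\rho=\mathbf 1_I$, which solves (3).

**Case 2: $l=1$.** Then $\rho_\alpha=\rho_\omega=0$. If some $i\in V$ had $\rho_i>0$, the least such $i$ would never lie in $\Phi(A_\lambda)$, contradicting $\rho_i=\varphi_i$. So $\rho=0$, which solves (3).

**Case 3: $h=l=0$.** Then every $A_\lambda$ is middle. Conversely, every such $\rho$ solves (3), because $\Phi$ fixes middle sets. These $\rho$ are the convex combinations of the vectors $\mathbf 1_{\sigma\cup\{\alpha\}}$ along chains of nonempty faces. They form the barycentric subdivision of $K$.

Cases 1 and 2 give two isolated stable matchings. In Case 3, $x$ is the corresponding combination of stable matchings $\mu_\sigma$. For $i\in V$, the matching $\mu_\sigma$ gives $r_i$ to $f$ and the junior to $g_i$ if $i\in\sigma$, and does the reverse otherwise. The workers of index $\alpha$ and $\omega$ are placed independently of $\sigma$. So all firms weakly prefer $\mu_\sigma$ to $\mu_{\sigma'}$ whenever $\sigma\supseteq\sigma'$. $\square$

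Finally, Theorem 1 needs strict preferences.

**Example 2.** Let $\Gamma$ be a graph on $\{0,\dots,n\}$, with $n\ge1$. An ordinary firm $g$ of quota $n$ is indifferent among workers $u_0,\dots,u_n$, so its bracket in (1) is its vacancy. For $i\ge1$, add a worker $r_i$ and a firm $h_i$ of quota one. The lists are
$$\succ_{u_0}:f,g\qquad \succ_{u_i}:g,f,h_i\qquad \succ_{r_i}:h_i,f\qquad \succ_{h_i}:u_i,r_i .$$
The special firm $f$ has quota two. It ranks first the pairs $\{u_i,u_j\}$ for non-edges with $i,j\ge1$, then the sets $\{r_i\}$, then the pairs $\{u_0,u_i\}$ for non-edges, and last $\{u_0\}$.

Condition (1) makes $g$ and all $h_i$ full, which leaves $f$ at most one unit of worker time. By Remark 1, $f$ uses only singletons, and all workers are fully employed. Let $\tau_0$ be the weight of $\{u_0\}$ and $\tau_i$ that of $\{r_i\}$. These weights determine $x$ affinely, and the only remaining conditions are $\tau_i\tau_j=0$ for the non-edges. So $SSF(P)$ is the clique complex of $\Gamma$.

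Every barycentric subdivision is a clique complex. Thus one indifferent firm allows every compact polyhedron already at $Q=2$.

## Conclusions.

With strict preferences, the strongly stable set of a responsive market has no holes, and $d+2$ non-responsive positions are necessary and sufficient for a hole of dimension $d\ge1$. The number of responsive firms and their quotas play no role. With one sufficiently large non-responsive firm, the connected sets of [16] can be replaced by the faces of any simplicial complex.

Two questions remain open. For substitutable firms and $Q\ge8$, Theorems 1 and 3 place the largest dimension of a hole between $Q-7$ and $Q-2$, and we have not determined it. We also do not know whether every complex of dimension $Q-2$ occurs, up to homotopy, with $Q$ special positions.

## Appendix.

### Lemmas and Proofs.

*Proof of Lemma 1.* We may assume that some $y_j$ is positive. Let $k$ be the largest such index. Suppose that $w_{j+1}$ spends time at a firm below $g_j$. Then (1) makes $g_j$ full, so $x_{g_j,w_j}>0$. Starting from $w_k$, we find that $g_{k-1},\dots,g_1$ are all full. They employ only $w_1,\dots,w_k$, so $\sum_jy_j\le k-(k-1)=1$.

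If equality holds, then $f,g_1,\dots,g_{k-1}$ take all the time of $w_1,\dots,w_k$. For $j=k,\dots,M-1$ in turn, we have $x_{g_j,w_j}=0$, and then (1) gives $x_{g_j,w_{j+1}}=1$. So every agent on the line is full, which yields the stated formulas.

Conversely, the formulas make every agent on the line full. Then (1) holds, because each pair is last in the list of one of its members. $\square$

*Proof of Lemma 2.* The polytope $\Sigma(p)$ depends only on the relatively open grid cell containing $p$. On passing to a face of that cell, open contracts stay open and no contract becomes pressing, so $\Sigma(p)$ can only grow. Hence $\mathcal C$ is a subcomplex, and $Z=\{(x,p):x\in\Sigma(p)\}$ is a compact polyhedron.

Let $x$ employ all workers fully, and let $m_w(x)$ be the number of the worst contract used by $w$. The bracket of $w$ in a contract $e$ vanishes exactly when $m_w(x)\le\theta_w(e)$. So $x\in SSF(P)$ if and only if $x\in\Sigma(m(x))$. Moreover, $x\in\Sigma(p)$ implies that $m(x)\le p$, and that $x\in\Sigma(p')$ whenever $m(x)\le p'\le p$.

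Thus $Z$ projects onto $SSF(P)$ with star-shaped fibres, and onto $\mathcal C$ with convex fibres. Apply (T1) to both projections. $\square$

*Proof of Lemma 3.* Starting from zero, advance free workers as long as the state stays below $p$. This ends at a reachable state $r$ with $p\in R_r$.

Now let $r$ be any reachable state with $p\in R_r$. We show that every reachable state below $p$ is below $r$, which also gives uniqueness. Argue by induction along the steps. Suppose that $s\le r$, that $w$ is free at $s$, and that $s_w+1\le p_w$. If $s_w=r_w$, then $w$ applies to the same firms at $r$ as at $s$, and faces at least the same competitors. So she is free at $r$, which gives $p_w<r_w+1$, a contradiction. Hence $s+\mathbf 1_{\{w\}}\le r$. $\square$

*Proof of Lemma 4.* For $p\in\mathcal C\cap R_s$, put
$$N=\{w\notin U(s):p_w>s_w\},\qquad n_g=|\mu_s(g)\cap N|.$$
A worker $a\notin N$ has $p_a<s_a+1$. So if $(g,a)$ is open at $p$, she is an applicant of $g$ at $s$. Consequently:

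> $(**)$ if $a\notin N$, the contract $(g,a)$ is open at $p$, and $a\succeq_g w$ for some $w\in\mu_s(g)$, then $a\in\mu_s(g)$.

**Step 1: the workers of $N$ only exchange places.** Let $x\in\Sigma(p)$ and $w\in\mu_s(g)\cap N$. The contract $(g,w)$ is pressing, so $g$ is full and employs nobody worse than $w$. By $(**)$,
$$\sum_{a\in N}x_{g,a}\ \ge\ q_g-|\mu_s(g)\setminus N|\ \ge\ n_g .$$
Since $\sum_gn_g=|N|$, it follows that
$$\sum_{a\in N}x_{g,a}=n_g\ \text{ for every ordinary } g,\qquad\text{and no used set of a special firm meets }N.\tag{4}$$

**Step 2: $\bar p\in\mathcal C$.** Modify $x$ by sending each worker of $N$ to her firm under $\mu_s$ for all her time. By (4), the loads of the ordinary firms and the distributions $t_f$ are unchanged. All used contracts are now open at $\bar p$.

A contract pressing at $\bar p$ is pressing at $p$, so it was settled in $x$. If its firm is special, it remains settled. If it is $(g,a)$, then $a$ is an applicant of $g$ at $s$, and $a\notin\mu_s(g)$ because the contracts of $\mu_s$ are not pressing at $\bar p$. All members of $\mu_s(g)$ are therefore better than $a$, and the contract remains settled. So $\Sigma(\bar p)\ne\emptyset$.

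**Step 3: descending links.** The fibre over $\bar p$ is a cubical complex in the coordinates outside $U(s)$, and $\bar p$ is its lowest vertex. By (T3), it suffices to show that every other vertex has a contractible descending link. Let $p$ now denote such a vertex, so that $N\ne\emptyset$.

For $w\in N$, let $e_w$ be her contract with number $p_w$. Let $\Sigma_w$ be the face of $\Sigma(p)$ on which $e_w$ is unused. Lowering $p_w$ by one half closes $e_w$, closes nothing else, and does not change the pressing contracts. Hence, for nonempty $J\subseteq N$,
$$\Sigma(p-\tfrac12\mathbf 1_J)=\bigcap_{w\in J}\Sigma_w .$$
By (T2), the descending link is homotopy equivalent to $B=\bigcup_{w\in N}\Sigma_w$.

**Step 4: $B$ is contractible.** This is clear if $B=\Sigma(p)$. Otherwise some point of $\Sigma(p)$ uses every $e_w$. By (4), each $e_w$ is then a contract with an ordinary firm $h(w)$, and $n_{h(w)}\ge1$.

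For a firm $g$ with $n_g\ge1$, let $a(g)$ be the best worker whose contract with $g$ is pressing. She exists, and she is at least as good as a member of $\mu_s(g)\cap N$. We claim that $a(g)\in N$. Otherwise $(**)$ puts her in $\mu_s(g)\setminus N$, and then her contract with $g$ is not pressing.

So the map $w\mapsto a(h(w))$ sends $N$ to itself, and it has a cycle $D$. Let $\Delta$ be the vector that, for each $w\in D$, subtracts one from $e_w$ and adds one to the contract $(h(w),a(h(w)))$. The increased contracts are pressing, so they differ from every $e_v$ with $v\in N$. Adding a multiple of $\Delta$ preserves the load of every agent. By the choice of $a(g)$, it also keeps the pressing contracts settled whenever the multiple and the resulting vector are nonnegative. Thus, for $x\in\Sigma(p)$ and $\lambda\ge0$,
$$x+\lambda\Delta\in\Sigma(p)\iff\lambda\le\min_{w\in D}x_{e_w}.$$

Consider a straight line parallel to $\Delta$ that meets $\Sigma(p)$. The intersection is a segment, possibly a point, whose forward endpoint lies in $B$. If some $e_v$ with $v\in N\setminus D$ is unused on the segment, the whole segment lies in $B$. Otherwise only that endpoint does. Projection along $\Delta$ therefore maps $B$ onto the convex image of $\Sigma(p)$, with contractible fibres. By (T1), $B$ is contractible. $\square$

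*Proof of Lemma 5.* 1. In a point of $\Sigma(s)$, an ordinary firm $g$ takes at most $|\mu_s(g)|$ units of worker time, and the special firms take at most $Q$ in total. All workers are fully employed, so $|W|\le(|W|-|U|)+Q$.

2. Put $p^+=s+\frac12\mathbf 1_U$ and $p^u=s+\frac12\mathbf 1_{U\setminus\{u\}}$. The same contracts are open at $s$, $p^+$ and $p^u$. At $p^+$, the pressing contracts are the open contracts that are not in $\mu_s$. Those that do not involve $u$ are also pressing at $p^u$.

For a special firm $f$, let $S_f$ be its best open set. For an ordinary firm $g$ that has applicants outside $\mu_s(g)$, let $b(g)$ be the best of them, and draw an arc from each member of $\mu_s(g)$ to $b(g)$. Every worker has at most one outgoing arc, and free workers have none. For $u\in U$, let $T_u$ consist of $u$ and all workers with a directed path to $u$. These $Q$ sets are disjoint.

We claim that each $T_u$ meets some $S_f$. Suppose not, and take $x\in\Sigma(p^u)$. We examine which firms can employ the workers of $T_u$.

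- For a special firm $f$, the set $S_f$ omits $u$, so it is pressing at $p^u$. Hence $t_{f,S_f}=1$, and $f$ employs nobody in $T_u$.
- If $b(g)$ is undefined, then $g$ employs only members of $\mu_s(g)$. They are not free and have no outgoing arc, so they lie outside $T_u$.
- If $b(g)$ is defined and lies outside $T_u$, then $(g,b(g))$ is pressing at $p^u$. So $g$ employs only members of $\mu_s(g)\cup\{b(g)\}$, all of whom lie outside $T_u$.
- If $b(g)\in T_u$, then $|\mu_s(g)|=q_g$ and $\mu_s(g)\subseteq T_u\setminus\{u\}$. The total quota of these firms is thus at most $|T_u|-1$.

So the workers of $T_u$ cannot all be fully employed, a contradiction. This proves the claim.

Since $\sum_f|S_f|\le Q=|U|$, the sets $S_f$ are disjoint, and their union consists of exactly one worker from each $T_u$. Let each $f$ hire $S_f$. Along the path from the hired worker of $T_u$ to $u$, let each firm $g$ that loses a worker replace her by $b(g)$. The paths are simple and disjoint, and two members of $\mu_s(g)$ have the same successor, so no firm loses two workers.

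The resulting matching employs every worker and uses only open contracts. Each special firm has its best open set. Each ordinary firm with a pressing contract at $p^+$ is full and employs nobody worse than $b(g)$. So all contracts pressing at $p^+$ are settled. Hence $\Sigma(p^+)\ne\emptyset$, that is, $U\in L_s$. $\square$
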